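# When Does Reweighting Cancel the Bootstrap Noise in Model Aggregation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Local probabilistic models can be merged by simulating from each of them and fitting one model to the simulated data. Han and Liu (2016) reduce the simulation noise by weighting each point with the ratio of its local model to a re-estimated one. They recommend this for non-identifiable models, but their analysis needs a nondegenerate information matrix. We determine for which models the weights work. The answer depends only on the tangent cone of the model: the noise cancels at a distribution if and only if the cone is convex, and near it if and only if the cone is linear. For every nonlinear cone, the weights create a bias that does not average out over machines. With $d$ machines and $n$ draws from each, the worst-case error stays of order $1/n$ as $d$ grows. For finite Gaussian mixtures and probabilistic PCA, this is worse by a factor of order $d$ than using no weights at all. We also show that an additive correction cancels the noise for every cone.

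## 1 Introduction

When $N$ observations are spread over $d$ machines, a cheap way to learn from them is to fit a model on each machine and merge the results once. Averaging parameters is often meaningless for latent variable models. *KL-averaging* instead finds the model closest to the local ones in Kullback–Leibler (KL) divergence (Merugu and Ghosh, 2003; Liu and Ihler, 2014). In practice it is computed from $n$ parametric bootstrap draws per machine, which adds an error of order $1/(dn)$.

The *KL-weighted* estimator of Han and Liu (2016; see also Han, 2020) is designed to remove this error. It re-estimates each local model from its own draws, and weights each draw by the ratio of the original density to the re-estimated one. They derive an error of $O(1/(dn^2))$, and show that the weights asymptotically never hurt. The method's main attraction is that it uses only densities. It can therefore be run on mixtures with an unknown number of components, or on probabilistic PCA (PPCA) with spare factors.

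These models are singular, however, and the guarantee does not cover them. This raises the question that we study: *for which models do the weights cancel the bootstrap noise, and what do they do in the others?*

We give a complete first-order answer in terms of the tangent cone of the model at a distribution $p$.

| Tangent cone at $p$ | Example | Noise cancels at $p$ | Noise cancels near $p$ | Worst-case error for large $d$ |
|---|---|---|---|---|
| linear | regular models | yes | yes | $o(1/n)$ |
| convex, not linear | unrestricted mixtures | yes | no | order $1/n$ |
| not convex | finite mixtures, PPCA | no | no | order $1/n$ |

The last column reverses the known comparison, because the unweighted error does decrease with $d$. The failure also has a concrete form. The KL-weighted estimator deletes weak mixture components and nearly doubles weak PPCA factors, even when all local models agree on them and the unweighted estimator recovers them.

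Section 2 sets up the problem. Section 3 states the general results, including a correction that works for all cones. Section 4 applies them to mixtures and PPCA, and Section 5 concludes. Proofs are in the appendices.

## 2 Background and Problem Setting

Let $\mathcal P$ be a family of positive densities. Since parameters may not be identifiable, we work with the densities themselves. Machine $k\in[d]$ reports its maximum likelihood estimate (MLE) $p_k\in\mathcal P$, computed from $N/d$ observations. Exact KL-averaging minimizes

$$J(q)=\frac1d\sum_{k=1}^d \mathrm{KL}(p_k\|q),\qquad q\in\mathcal P .$$

The fusion center draws independent samples $x^k_1,\dots,x^k_n$ from each $p_k$, and computes

$$\text{KL-Naive Estimator:}\quad \hat q_{\rm KL}=\arg\max_{q\in\mathcal P}\sum_{k,j}\log q(x^k_j),$$

$$\text{Re-estimated Local Model:}\quad \tilde p_k=\arg\max_{q\in\mathcal P}\sum_{j}\log q(x^k_j),$$

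$$\text{KL-Weighted Estimator:}\quad \hat q_{\rm W}=\arg\max_{q\in\mathcal P}\sum_{k,j}\frac{p_k(x^k_j)}{\tilde p_k(x^k_j)}\log q(x^k_j).$$

We assume that all maximizers exist and are chosen measurably. The error caused by the bootstrap is

$$\mathrm{Err}(q)=J(q)-\inf_{\mathcal P}J .$$

It equals $\mathrm{KL}(p_1\|q)$ when the local models coincide. We say that *the noise cancels* if $n\,\mathrm{Err}\to0$ in probability. This is much weaker than an $n^{-2}$ rate, which makes our negative results stronger.

The weights come from importance sampling with an estimated sampler (Henmi et al., 2007) and from estimated propensity scores (Hirano et al., 2003). In that theory, including recent developments such as Eguchi (2026), re-estimation subtracts the projection of the noise onto a *linear* space of scores. In a singular model this space becomes a cone.

## 3 Main Results

Fix $p\in\mathcal P$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(p)$. Write $\ell_q=\log(q/p)$ and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

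**Assumption 1.**

1. The class $\mathcal S=\{\ell_q/\|\ell_q\|:q\ne p\}$ is $p$-Donsker, with an envelope $S\in L^2(p)$.
2. There is $c_0>0$ with $H^2(p,q)\ge c_0\|\ell_q\|^2$ on $\mathcal P$. As $\|\ell_q\|,\|\ell_{q'}\|\to0$,
$$\mathrm{KL}(q\|q')=\tfrac12\|\ell_q-\ell_{q'}\|^2+o(\|\ell_q\|^2+\|\ell_{q'}\|^2).$$
3. The sets $C_n=\{\sqrt n\,\ell_q:q\in\mathcal P\}$ converge to a closed cone $C\subset L^2(p)$, the *tangent cone*. That is, each point of $C$ is the limit of a sequence $u_n\in C_n$, and all subsequential limits of such sequences lie in $C$.

Conditions of this kind are standard for likelihood ratios in singular models (Chernoff, 1954; Gassiat, 2002; Liu and Shao, 2003; Drton, 2009). They allow $C$ to span an infinite-dimensional space. We verify them for our examples in Appendix D.

We condition on the local models, and let $n\to\infty$ with $d$ fixed and

$$\sqrt n\,\ell_{p_k}\to h_k\in C,\qquad k\in[d].$$

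We call $(h_1,\dots,h_d)$ the *configuration*, and a bar denotes an average over $k$. A configuration is *homogeneous at $h$* if every $h_k$ equals $h$. This is the usual situation in distributed learning, where $N/d$ is so large that the local models match the truth to within $o(n^{-1/2})$. Then $h=0$ means that the truth is $p$, and $h\neq0$ means that it carries a weak additional signal.

Let $Z$ be the continuous centered Gaussian process on $C$ with covariance $\langle c,c'\rangle$. We identify a vector $v\in L^2(p)$ with the function $\langle v,\cdot\rangle$ on $C$. For a continuous, positively homogeneous function $y$ on $C$, put

$$\Pi(y)=\arg\max_{c\in C}\{y(c)-\tfrac12\|c\|^2\}.$$

For a vector $v$, the set $\Pi(v)$ consists of its nearest points in $C$. The set $\Pi(v+Z)$ is almost surely a single point.

**Theorem 2.** *Under Assumption 1, let $Z_1,\dots,Z_d$ be independent copies of $Z$, and define the residuals*

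$$R_k=h_k+Z_k-\Pi(h_k+Z_k).$$

*(i) $\sqrt n\,\ell_{\hat q_{\rm KL}}$ converges in law to $\Pi(\bar h+\bar Z)$.*

*(ii) $\sqrt n\,\ell_{\hat q_{\rm W}}$ is tight in $L^2(p)$, and each subsequential limit is the law of a random element of $\Pi(\bar h+\bar R)$.*

*In both cases, if $c$ denotes the limit, $n\,\mathrm{Err}$ converges jointly to $\frac12\|c-\bar h\|^2-\frac12\mathrm{dist}(\bar h,C)^2$.*

The proof is in Appendix A. Part (i) is the classical cone limit of an MLE. Part (ii) says that the weights replace each noise $Z_k$ by what is left after projecting onto $C$.

### 3.1 When the Noise Cancels

**Theorem 3.** *Under Assumption 1, fix any $d\ge1$ and consider the KL-weighted estimator.*

*(i) The noise cancels for the homogeneous configuration at $0$ if and only if $C$ is convex.*

*(ii) If $C$ is a linear space, the noise cancels for all configurations. Otherwise it fails to cancel for some homogeneous configuration.*

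The proof is in Appendix B. Sufficiency in (i) is Moreau's (1962) decomposition. The proof of (ii) does not depend on the re-estimate being the MLE. In the limit, replacing $\Pi(h_k+Z_k)$ by any other $C$-valued function of $h_k+Z_k$ leaves the obstruction in place.

**Corollary 4.** *Under Assumption 1, suppose that the data come from $p$, that $d$ is fixed, and that $n\to\infty$ with $n=o(N)$. If $C$ is not convex, then $n\,\mathrm{KL}(p\|\hat q_{\rm W})$ has a limit law that is not concentrated at zero. In particular, $\mathrm{KL}(p\|\hat q_{\rm W})$ is not $O_p(1/N)$.*

Thus the choice $n\asymp(N/d)^{1/2}$, which Han and Liu recommend for regular models, gives an error of order $N^{-1/2}$ here.

Nonlinearity is also known to make bootstrap estimates of sampling distributions inconsistent (Andrews, 2000; Fang and Santos, 2019). Our problem is different. The bootstrap is only a Monte Carlo device here, the unweighted version works, and it is the correction that fails.

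### 3.2 Many Machines

One might hope that the leftover noise averages out over machines. It need not, because $\mathbb E R_k=-b(h_k)$, where

$$b(h)=\mathbb E\,\Pi(h+Z)-h$$

is the bias of the re-estimate. We say that $\hat q$ *concentrates on* a set $A$ if, for every $\eta>0$,

$$\lim_{d\to\infty}\limsup_{n\to\infty}\mathbb P\big(\mathrm{dist}(\sqrt n\,\ell_{\hat q},A)\ge\eta\big)=0 .$$

**Theorem 5.** *Let Assumption 1 hold.*

*(i) For the homogeneous configuration at $h$, $\hat q_{\rm W}$ concentrates on $\Pi(h-b(h))$.*

*(ii) Suppose that $C$ is not a linear space. Then there are $\epsilon>0$, $h^*\in C$, and for each $d$ a configuration with $\bar h=h^*$ and entries in a fixed finite set, such that*

$$\lim_{d\to\infty}\liminf_{n\to\infty}\mathbb P\big(n\,\mathrm{Err}(\hat q_{\rm W})>\epsilon\big)=1 .$$

*If $h\in C$ and $-h\notin C$, this holds for the homogeneous configuration at $sh$, for every $s>0$ outside a discrete set.*

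*(iii) For any configurations with $\bar h=h^*\in C$, the limit law of $n\,\mathrm{Err}(\hat q_{\rm KL})$ has mean $O(d^{-1/2})$. The mean is $O(1/d)$ if*

$$|Z(c)-Z(c')|\le\Gamma\|c-c'\|\ \text{ on } C,\ \text{ with }\mathbb E\,\Gamma^2<\infty. \tag{1}$$

*Condition (1) holds whenever $C$ spans a finite-dimensional space.*

The proof is in Appendix B. For every nonlinear cone, then, the weights can make the error larger by an arbitrarily large factor. As an illustration, take $C=[0,\infty)$. Then $\hat q_{\rm W}$ concentrates on $(h-\mathbb E(h+Z)_-)_+$, which is zero for all $h\le0.27$, while $\hat q_{\rm KL}$ concentrates on $h$.

Part of the proof of (ii) uses analytic continuation in the local parameter, as Hirano and Porter (2012) do to rule out locally unbiased estimators. Banerjee et al. (2019) found a related gap between pointwise and uniform performance when averaging cube-root estimators.

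### 3.3 KL-Ratio Estimator

The difficulty comes from re-estimating inside the model, and it can be avoided. The ratio $q/p_k$ has mean one under $p_k$ for every $q$, so it can serve as an additive control variate:

$$\text{KL-Ratio Estimator:}\quad \hat q_{\rm R}=\arg\max_{q\in\mathcal P}\sum_{k,j}\Big\{\log q(x^k_j)-\frac{q(x^k_j)}{p_k(x^k_j)}\Big\}.$$

This objective is not new. It is the nonnegative KL estimator of Schulman (2020), and is closely related to the Poisson transform used for unnormalized models (Riou-Durand and Chopin, 2018). We show that it is unaffected by singularities.

**Theorem 6.** *Let parts 1 and 2 of Assumption 1 hold, fix $d$, and suppose that $\max_k\|\ell_{p_k}\|\le\delta_n$, where $0<\delta_n=O(n^{-1/2})$. Then*

$$\mathrm{Err}(\hat q_{\rm R})=o_p(\delta_n^2).$$

*In particular, the noise cancels for every configuration. If the data come from $p$, then $\mathrm{Err}(\hat q_{\rm R})=o_p(1/N)$ whenever $n\to\infty$ with $n=O(N)$, however slowly $n$ grows.*

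The proof is in Appendix C. Like the KL-weighted estimator, $\hat q_{\rm R}$ uses only densities. Its drawback is that the objective is no longer a weighted likelihood, so a standard EM routine cannot be applied unchanged.

## 4 Results for Latent Variable Models

We now apply the theory to two of the model classes used by Han and Liu. Proofs are in Appendix D.

### 4.1 Gaussian Mixtures with Spare Components

Let $\mathcal P$ consist of the mixtures $\int\mathcal N(\mu,1)\,dG(\mu)$, where $G$ has at most $K\ge2$ atoms in $[-M,M]$. The value $K=\infty$ means that $G$ is any distribution on this interval. Take $p=\mathcal N(0,1)$, and define

$$\psi_\mu(x)=\frac{e^{\mu x-\mu^2/2}-1-\mu x}{\mu^2},\qquad \psi_0(x)=\frac{x^2-1}{2}.$$

**Proposition 7.** *Assumption 1 holds, with*

$$C=\Big\{ax+\int\psi_\mu\,d\Lambda(\mu):\ a\in\mathbb R,\ \Lambda\ge0\text{ has at most }K-1\text{ atoms in }[-M,M]\Big\},$$

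*where $\Lambda$ is any finite nonnegative measure if $K=\infty$. The cone is never linear, and it is convex only for $K=\infty$. Condition (1) holds for finite $K$.*

*Moreover, there is $r_0=r_0(M)>0$ with the following property. If $h\in C$, $h\perp x$ and $\|h\|\le r_0$, then for the homogeneous configuration at $h$, $\hat q_{\rm W}$ concentrates on $\{0\}$.*

Cones of this form are known from mixture testing (Azaïs et al., 2009). To interpret the last claim, suppose that every local model has mean zero and a component at $\mu\ne0$ of weight $\alpha/\sqrt n$, with $\alpha$ small. The pooled sample of size $dn$ detects this component, and the naive estimator recovers it. The KL-weighted estimator returns $\mathcal N(0,1)$ up to an error that is negligible relative to the component.

### 4.2 Probabilistic PCA

Let $\mathcal P$ consist of the laws $\mathcal N(0,WW^\top+\tau I)$, with $W\in\mathbb R^{D\times r}$, $\tau>0$, and covariance eigenvalues in $[1/2,2]$. Take $p=\mathcal N(0,I)$. We identify a symmetric matrix $U$ with the score $\frac12(x^\top Ux-\operatorname{tr}U)$, which is the direction of the covariance $I+U/\sqrt n$.

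**Proposition 8.** *Let $1\le r\le D-2$. Assumption 1 and condition (1) hold, with the nonconvex cone*

$$C=\{tI+B:\ t\in\mathbb R,\ B\succeq0,\ \operatorname{rank}B\le r\}.$$

*There is $\gamma\in(0,1)$, with $\gamma=O(r/(D-r))$, such that for each traceless $h\in C$, all points of $\Pi(sh-b(sh))$ equal*

$$(2-\gamma)\,sh+O(s^2)\qquad\text{as } s\downarrow0 .$$

By Theorem 5(i), the weights inflate a weak factor by $2-\gamma$, which is close to $2$ when $D\gg r$. The PPCA experiments in Figure 2 of Han and Liu use $D=5$ and $r=4$. For $r=D-1$ the model contains every covariance matrix, so those experiments could not have shown the effect.

## 5 Conclusion and Discussion

We characterized the models for which the KL-weighted estimator cancels the bootstrap noise: pointwise, those with a convex tangent cone, and locally, those with a linear one. For all nonlinear cones, the weights can turn noise that averages out over machines into a bias that does not. The KL-ratio estimator has no such restriction.

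Our results are limit laws in which $n$ grows before $d$. They concern the bootstrap error and do not address the statistical error of exact KL-averaging. For nonlinear cones with $C=-C$, our proof of Theorem 5(ii) uses unequal local models, and we do not know whether equal ones always suffice. They do suffice for all other cones, including those of Section 4.

## Appendix A

We collect some basic facts and prove Theorem 2.

### A.1 Notation and Basic Facts

A Donsker class with bounded means is totally bounded in $L^2(p)$. Hence $\mathcal K=\{ts:0\le t\le1,\ s\in\overline{\mathcal S}\}$ is compact, and it contains the points of $C_n$ and $C$ of norm at most one. Elements of $C$ have mean zero, since $\sqrt n\,\mathrm{KL}(p\|q)\to0$ when $\sqrt n\,\ell_q$ is bounded. The Donsker limit, extended homogeneously, provides the continuous version of $Z$.

Let $V$ be the closed span of $C$. For continuous, positively homogeneous $y$, define

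$$|y|=\sup_{c\in C,\ \|c\|\le1}|y(c)|,\qquad |y|_+=\sup_{c\in C,\ \|c\|\le1}y(c).$$

These functions form a separable Banach space under $|\cdot|$, on which $|\cdot|_+$ is 1-Lipschitz. We use four facts.

**(F1)** The set $\Pi(y)$ is nonempty and compact, and $\Pi(ty)=t\Pi(y)$ for $t>0$. Every $c\in\Pi(y)$ satisfies $y(c)=\|c\|^2$ and $\|c\|=|y|_+$. For a vector $v$, $|v|_+^2=\|v\|^2-\mathrm{dist}(v,C)^2$. All of this follows by maximizing along each ray.

**(F2)** If $|y_i-y|\to0$ and $c_i\in\Pi(y_i)$, then $\mathrm{dist}(c_i,\Pi(y))\to0$. This follows from compactness.

**(F3)** For $t>0$, $\Pi(v+tZ)$ is almost surely a singleton. Indeed, a continuous Gaussian process on a σ-compact metric space, whose increments have nonzero variance, almost surely has at most one maximizer (Kim and Pollard, 1990, Lemma 2.6).

**(F4)** We have $\mathbb E|Z|^2<\infty$. For $v\in V$, the law of $v+Z$ has density $\exp(Z(v)-\|v\|^2/2)$ with respect to that of $Z$, and $\mathbb P(|Z-v|<\eta)>0$ for all $\eta>0$. These are the Fernique, Cameron–Martin and support theorems (Bogachev, 1998). Here $Z(v)$ is defined by linear extension.

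Let $P$ denote expectation under $p$, let $P_k$ be the empirical measure of the $k$-th bootstrap sample, and put $\mathbb G_k=\sqrt n(P_k-P)$. Write $u_k=\sqrt n\,\ell_{p_k}$. If $u_k\to h_k$ for all $k$, then

$$\max_{k,j}S(x^k_j)=o_p(\sqrt n),\qquad \sup_{s,s'\in\mathcal S}|P_k(ss')-\langle s,s'\rangle|=o_p(1),\qquad (\mathbb G_k)_k\Rightarrow(h_k+Z_k)_k, \tag{2}$$

where the last convergence is in $\ell^\infty(\mathcal S)^d$.

To see this, suppose first that all draws come from $p$. The first claim holds because $S\in L^2(p)$. The second holds because the squares of a Donsker class with bounded means form a Glivenko–Cantelli class (van der Vaart and Wellner, 1996, Lemma 2.10.14), applied to $\mathcal S\pm\mathcal S$. The log-likelihood ratio of the actual sampling law to this one is

$$\sum_k\{\mathbb G_ku_k-n\mathrm{KL}(p\|p_k)\}\ \Rightarrow\ \sum_k\{Z_k(h_k)-\tfrac12\|h_k\|^2\}.$$

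The two laws are therefore contiguous. This transfers the first two claims, and Le Cam's third lemma gives the last. We also have $P_kS^2=O_p(1)$.

Finally, suppose that $\max_k\|\ell_{p_k}\|\le\delta\to0$. Assumption 1.2, the bound $\mathrm{KL}\ge H^2$ and the triangle inequality show that eventually

$$J(p)\le\delta^2,\qquad J(q)\ge(\sqrt{c_0}\,\|\ell_q\|-\delta)_+^2 . \tag{3}$$

So the infimum of $J$ may be restricted to $\|\ell_q\|\le2\delta/\sqrt{c_0}$.

### A.2 Proof of Theorem 2

**Lemma 9.** *Let $w_k=\exp(v_k/\sqrt n)$, where $v_k$ is the difference of two possibly random elements of $C_n$ with norms $O_p(1)$. Then, uniformly over $u=\sqrt n\,\ell_q\in C_n$,*

$$\sum_j w_k(x_j^k)\,\ell_q(x_j^k)=\mathbb G_ku+\langle v_k,u\rangle-n\mathrm{KL}(p\|q)+o_p(1)\|u\|. \tag{4}$$

*Any maximizer of the average of (4) over a set of machines has $\|u\|=O_p(1)$.*

**Proof.** The left side of (4) equals $\mathbb G_ku-n\mathrm{KL}(p\|q)+P_k[\sqrt n(w_k-1)u]$. Since $|v_k(x)|\le O_p(1)S(x)$, the first claim in (2) gives $\sqrt n(w_k-1)=v_k(1+o_p(1))$ uniformly on the sample. Moreover $P_k|v_ku|\le O_p(1)\|u\|P_kS^2$, and (2) gives $P_k(v_ku)=\langle v_k,u\rangle+o_p(1)\|u\|$. This proves (4).

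The right side of (4) is at most $O_p(1)\|u\|-c_0\|u\|^2$, and the objective is zero at $q=p$. This bounds the maximizer. $\square$

Apply the lemma with $v_k=0$. It shows that $\tilde u_k=\sqrt n\,\ell_{\tilde p_k}$ and $\sqrt n\,\ell_{\hat q_{\rm KL}}$ have norms $O_p(1)$. The KL weights correspond to $v_k=u_k-\tilde u_k$, so a second application gives the same bound for $\hat u=\sqrt n\,\ell_{\hat q_{\rm W}}$. All these sequences are tight, because $\mathcal K$ is compact.

Pass to a subsequence along which they converge jointly with the $\mathbb G_k$. Denote the limits of $\mathbb G_k$, $\tilde u_k$ and $\hat u$ by $Y_k=h_k+Z_k$, $\tilde h_k$ and $\hat h$. By Assumption 1.3 and compactness, $\tilde h_k$ and $\hat h$ lie in $C$. On bounded subsets of $C_n$, we have $n\mathrm{KL}(p\|q)=\frac12\|u\|^2+o(1)$.

Fix $c\in C$, and choose $c_n\in C_n$ with $c_n\to c$. Compare the objective at each maximizer with its value at $c_n$, and pass to the limit in (4) using the continuity of $Y_k$. Almost surely,

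$$Y_k(\tilde h_k)-\tfrac12\|\tilde h_k\|^2\ge Y_k(c)-\tfrac12\|c\|^2,\qquad y(\hat h)-\tfrac12\|\hat h\|^2\ge y(c)-\tfrac12\|c\|^2,$$

where $y=\frac1d\sum_k(Y_k+h_k-\tilde h_k)$. These inequalities hold simultaneously on a countable dense subset of $C$, and hence on all of $C$. By (F3), $\tilde h_k=\Pi(Y_k)$. Therefore $y=\bar h+\bar R$, which proves (ii). The same comparison with $v_k=0$, together with (F3), proves (i).

For bounded $u=\sqrt n\,\ell_q$, Assumption 1.2 gives

$$nJ(q)=\tfrac12\|u-\bar h\|^2+\frac1{2d}\sum_k\|h_k-\bar h\|^2+o(1)$$

uniformly. By (3) and Assumption 1.3, $n\inf J$ converges to the minimum of this expression over $u\in C$. Subtracting proves the claim about $\mathrm{Err}$. $\square$

## Appendix B

We prove Theorem 3, Corollary 4 and Theorem 5.

### B.1 Proof of Theorem 3

**(i)** At $h=0$, Theorem 2 and (F1) give $n\,\mathrm{Err}(\hat q_{\rm W})\Rightarrow\frac12|\bar R|_+^2$.

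Suppose that $C$ is convex. By continuity, $Y_k$ is almost surely additive on all of $C$. For $c\in C$, the function

$$t\mapsto Y_k(\tilde h_k+tc)-\tfrac12\|\tilde h_k+tc\|^2$$

is maximized over $t\ge0$ at zero. Its derivative there is $R_k(c)$. Hence $R_k\le0$ on $C$, and $|\bar R|_+=0$.

Suppose that $C$ is not convex. Choose $c_1,c_2\in C$ with $v=c_1+c_2\notin C$. By (F1),

$$R_k(c_1)+R_k(c_2)\ge Z_k(c_1)+Z_k(c_2)-|Z_k|_+\|v\| .$$

The right side is continuous in $Z_k$. At $Z_k=v$ it equals $\|v\|(\|v\|-|v|_+)>0$. By (F4) and independence, it is positive for all $k$ simultaneously with positive probability. On that event, $|\bar R|_+>0$.

**(ii)** If $C$ is linear, apply the derivative argument to both $c$ and $-c$. For any configuration, it gives $R_k=0$ on $C$. The limit then lies in $\Pi(\bar h)$, and the noise cancels.

Conversely, suppose that the noise cancels for the homogeneous configuration at every $h\in C$. By Theorem 2, $h\in\Pi(h+\bar R)$ almost surely, so (F1) gives $\bar R(h)=0$. The variables $R_k(h)$ are i.i.d. and their sum is almost surely zero, so each of them is zero. Thus

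$$Y(h)=\langle\Pi(Y),h\rangle$$

almost surely when $Y=h+Z$. By (F4), this also holds almost surely when $Y=Z$.

Since $h\in C$ was arbitrary, $\langle\Pi(Z),v\rangle\sim\mathcal N(0,\|v\|^2)$ for every $v\in V$. So $\Pi(Z)$ is a Gaussian vector in $V$ with identity covariance. Such a vector exists only if $\dim V<\infty$, and then its law has support $V$. It takes values in the closed set $C$, so $C=V$. $\square$

### B.2 Proof of Corollary 4

Apply Lemma 9 to the original data, with unit weights and sample size $N/d$. It gives

$$\max_k\|\ell_{p_k}\|=O_p(N^{-1/2}). \tag{5}$$

Hence there is a sequence $\eta_n\to0$ such that $\max_k\|u_k\|\le\eta_n$ with probability tending to one. Theorem 2 holds for every deterministic sequence of local models satisfying this bound, and therefore uniformly over them. It follows that $n\,\mathrm{KL}(p\|\hat q_{\rm W})\Rightarrow\frac12|\bar R|_+^2$, which is positive with positive probability by B.1. The last claim follows because $N/n\to\infty$. $\square$

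### B.3 Proof of Theorem 5

Consider configurations with $\bar h=h^*\in C$, whose entries lie in a fixed finite set and have converging frequencies. Put $b^*=\lim_d\frac1d\sum_kb(h_k)$. The law of large numbers in a separable Banach space gives $|\bar R+b^*|\to0$ in probability as $d\to\infty$. By (F2) and Theorem 2, $\hat q_{\rm W}$ concentrates on $\Pi(h^*-b^*)$. This proves **(i)**.

For **(ii)**, it suffices to find such configurations with

$$h^*\notin\Pi(h^*-b^*). \tag{6}$$

Indeed, $h^*$ is then at some distance $\Delta>0$ from this compact set, and we may take $\epsilon=\Delta^2/8$.

*Case 1: there is $h\in C$ with $-h\notin C$.* Normalize $\|h\|=1$. For $s\in\mathbb R$, (F4) gives

$$\beta(s):=\mathbb E\langle\Pi(sh+Z),h\rangle-s=\mathbb E\big[\langle\Pi(Z),h\rangle e^{sZ(h)-s^2/2}\big]-s .$$

The right side extends to an entire function of $s$. For $s<0$, (F1) gives

$$\beta(s)\ge|s|-\mathbb E\,|sh+Z|_+\ge|s|\,(1-|{-h}|_+)-\mathbb E|Z| .$$

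Since $-h\notin C$, we have $|{-h}|_+<1$. So $\beta$ is not identically zero, and its zeros form a discrete set.

For $s>0$, we have $\beta(s)=\langle b(sh),h\rangle$. If $sh\in\Pi(sh-b(sh))$, then (F1) forces $\beta(s)=0$. Hence (6) holds for the homogeneous configuration at $sh$ whenever $\beta(s)\neq0$.

*Case 2: $C=-C$.* We first show that $b$ does not vanish identically on $C$. Suppose that it does. Then for $h\in C$ and $s\ge0$,

$$\mathbb E\big[\Pi(Z)\,e^{sZ(h)-s^2\|h\|^2/2}\big]=sh .$$

Differentiating at zero gives $\mathbb E[Z(h)\Pi(Z)]=h$, and this extends linearly to the span of $C$. For a unit vector $e$ in that span, Cauchy–Schwarz yields $\mathbb E\langle\Pi(Z),e\rangle^2\ge1$. Summing over orthonormal systems,

$$\dim V\le\mathbb E\|\Pi(Z)\|^2<\infty .$$

Thus $Z$ is a standard Gaussian vector in $V$. By (F1),

$$\mathbb E\,\mathrm{dist}(Z,C)^2=\dim V-\mathbb E\|\Pi(Z)\|^2\le0 .$$

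This forces $C=V$, contrary to the hypothesis.

Choose $h\in C$ with $b(h)\ne0$. By symmetry, $b(-h)=-b(h)$. By (F2) and dominated convergence,

$$b(jh)/j=\mathbb E\,\Pi(h+Z/j)-h\to0\qquad\text{as }j\to\infty .$$

Fix an integer $j$ with $b(jh)\ne jb(h)$. Divide the machines into groups of size $j+1$. In each group, place one machine at $jh$ and the other $j$ at $-h$. Place any leftover machines at $0$. Then

$$h^*=0,\qquad b^*=\frac{b(jh)-jb(h)}{j+1}\in V\setminus\{0\}.$$

Because $C$ is symmetric and spans a dense subspace of $V$, some $c\in C$ has $\langle-b^*,c\rangle>0$. Therefore $0\notin\Pi(-b^*)$, which is (6).

For **(iii)**, let $c=\Pi(h^*+\bar Z)$. Comparing $c$ with $h^*\in C$, and using $\|c\|\le\|h^*\|+|\bar Z|$, we get

$$\tfrac12\|c-h^*\|^2\le\bar Z(c)-\bar Z(h^*)\le|\bar Z|\,(2\|h^*\|+|\bar Z|).$$

Since $\bar Z$ has the law of $Z/\sqrt d$, the mean is $O(d^{-1/2})$. Under (1), the first inequality instead bounds the left side in law by $2\Gamma^2/d$. If $\dim V<\infty$, we may take $\Gamma$ to be the Euclidean norm of the Gaussian vector $Z$. $\square$

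## Appendix C

We prove Theorem 6. Put $\delta=\delta_n$ and $\varphi(t)=e^t-1-t$. The estimator $\hat q_{\rm R}$ minimizes

$$\hat J(q)=\frac1d\sum_kP_k\,\varphi(\ell_q-\ell_{p_k}).$$

The $u_k$ are bounded. By compactness we may argue along subsequences on which they converge, so (2) applies.

Fix $T=\max(3,2/\sqrt{c_0})$. Consider the functions $g=ts-t'\ell_{p_k}$, with $s\in\mathcal S$, $0\le t\le T\delta$ and $0\le t'\le1$. They satisfy $|g|\le(T+1)\delta S$, which is $o_p(1)$ uniformly on the sample. By (2), uniformly over these functions,

$$P_k\varphi(g)=\tfrac12\|g\|^2+o_p(\delta^2). \tag{7}$$

Together with Assumption 1.2, this shows that $\hat J=J+o_p(\delta^2)$ uniformly on $\{\|\ell_q\|\le T\delta\}$.

Now let $\|\ell_q\|>3\delta$, and put $t'=3\delta/\|\ell_q\|<1$. We have $\varphi(z)\ge\varphi(t'z)$ for all real $z$. The function $t'(\ell_q-\ell_{p_k})$ has the form above, and its norm is at least $2\delta$. So (7) gives $\hat J(q)\ge(2-o_p(1))\delta^2$, uniformly over such $q$. On the other hand, $\hat J(p)\le(\frac12+o_p(1))\delta^2$.

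Thus $\|\ell_{\hat q_{\rm R}}\|\le3\delta$ with probability tending to one. By (3), the infimum of $J$ can also be restricted to $\{\|\ell_q\|\le T\delta\}$. Uniform approximation on this set gives $\mathrm{Err}(\hat q_{\rm R})=o_p(\delta^2)$.

For data from $p$, use (5) and condition on the local models, taking $\delta=AN^{-1/2}$ with $A$ an arbitrarily large constant. $\square$

## Appendix D

We prove Propositions 7 and 8. Both proofs use the following consequence of Cauchy–Schwarz, valid for any test function $f$:

$$|\mathbb E_qf-\mathbb E_pf|\le H(p,q)\,(2\mathbb E_qf^2+2\mathbb E_pf^2)^{1/2}. \tag{8}$$

### D.1 Proof of Proposition 7

*Parts 1 and 2 of Assumption 1.* Let $m_1,m_2$ be the first two moments of $G$, and put $\rho=|m_1|+m_2$. Then

$$f:=q/p-1=m_1x+\int\mu^2\psi_\mu\,dG(\mu).$$

Below, $F$ denotes a function of the form $Ae^{B|x|}$, whose constants depend only on $M$ and may change between uses. Taylor's formula gives $|\psi_\mu|+|\partial_x\psi_\mu|\le F$, and clearly $e^{|\ell_q|}\le F$. Hence

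$$|f|+|\ell_q|+|\partial_x\ell_q|\le\rho F,\qquad|\ell_q-f|\le\rho^2F .$$

Applying (8) to $x$ and $x^2$ gives $H(p,q)\gtrsim\rho\gtrsim\|\ell_q\|$.

We also have $\|\ell_q\|\gtrsim\rho$. For small $\rho$, this follows from $\langle f,x\rangle=m_1$ and $\langle f,x^2-1\rangle=m_2$. For $\rho$ bounded away from zero, it follows from $\|\ell_q\|\ge\mathrm{KL}(p\|q)\ge H^2(p,q)$.

Thus every $s\in\mathcal S$ satisfies $|s|+|\partial_xs|\le F$. A class of functions that are bounded and Lipschitz with constant $M_i$ on $[i,i+1]$ is Donsker if $\sum_i(M_i^2P[i,i+1])^{1/3}<\infty$ (van der Vaart and Wellner, 1996, Corollary 2.7.4; van der Vaart, 1998, Example 19.9). The series converges here because $p$ is Gaussian.

Finally, $\mathrm{KL}(q\|q')=P[(1+f)\varphi(\ell_{q'}-\ell_q)]$, and $|\varphi(t)-t^2/2|\le|t|^3e^{|t|}$. These give the required expansion, with remainder $O((\rho+\rho')^3)$.

*The cone.* If $\sqrt n\,\ell_q$ is bounded, then so is $\sqrt n\rho$, and

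$$\sqrt n\,\ell_q=\sqrt n\,m_1x+\int\psi_\mu\,d\Lambda_n+o(1),\qquad d\Lambda_n=\sqrt n\,\mu^2\,dG .$$

Along a subsequence, $\sqrt n\,m_1\to a$ and $\Lambda_n\to\Lambda$ weakly. For finite $K$, we may also assume that the $K$ locations converge. Those with a nonzero limit have weight $O(n^{-1/2})$, so at least one location tends to zero.

If two or more locations tend to zero, $\Lambda$ has at most $K-1$ atoms. If exactly one does, its weight tends to one, and $m_1=O(n^{-1/2})$ forces it to be $O(n^{-1/2})$. It then contributes nothing to $\Lambda$, which again has at most $K-1$ atoms.

Conversely, let $\Lambda=\sum_i\lambda_i\delta_{\mu_i}$ have finitely many atoms, at most $K-1$, all nonzero. Put weight $\lambda_i/(\mu_i^2\sqrt n)$ at $\mu_i$, and put the remaining weight at the location that makes $\sqrt n\,m_1=a$. This location is $O(n^{-1/2})$, so the limit is $ax+\int\psi_\mu\,d\Lambda$. Such points are dense in $C$, and the set of attainable limits is closed. This proves Assumption 1.3.

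In terms of Hermite polynomials, $\psi_\mu=\sum_{i\ge0}\mu^i\mathrm{He}_{i+2}/(i+2)!$. So an element of $C$ determines all moments of $\Lambda$, and hence $\Lambda$ itself. For finite $K$, a measure with $K$ atoms therefore gives a point of the convex hull outside $C$. For $K=\infty$, the cone is clearly convex. In all cases $-\psi_0\notin C$.

*Condition (1).* Let $K<\infty$ and $L=2K-2$. A difference $u=c-c'$ corresponds to a coefficient $a$ and a signed measure on $L$ points, with moments $\nu_i$. For independent standard normal variables $\xi_i$,

$$\|u\|^2=a^2+\sum_{i\ge0}\frac{\nu_i^2}{(i+2)!},\qquad Z(c)-Z(c')=a\xi_1+\sum_{i\ge0}\frac{\nu_i\,\xi_{i+2}}{\sqrt{(i+2)!}} .$$

The monic polynomial vanishing at the $L$ points gives a linear recurrence for the moments, whose coefficients have absolute sum at most $(1+M)^L$. By induction,

$$|\nu_i|\le(1+M)^{Li}\max_{l<L}|\nu_l|\le(1+M)^{Li}\sqrt{(L+1)!}\,\|u\| .$$

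Substituting this bound in the series proves (1).

*Deletion of weak components.* The Hermite expansion gives

$$\langle\psi_\mu,\psi_\nu\rangle=\frac{e^{\mu\nu}-1-\mu\nu}{(\mu\nu)^2}\ge\kappa>0\qquad\text{on }[-M,M]^2,$$

with value $1/2$ when $\mu\nu=0$. Put $\Psi=\max_\mu\|\psi_\mu\|$, and let $h\in C$ with $h\perp x$.

Since $x\perp\psi_\mu$, we have $\Pi(h+Z)=\xi_1x+g$, where $g=\int\psi_\mu\,d\tilde\Lambda$ is the maximizer over the part of $C$ orthogonal to $x$. Test against $\psi_0$ and use $\langle h,\psi_0\rangle\ge0$. By (F1), this gives $\|g\|\ge(\xi_2)_+$, so $\tilde\Lambda$ has mass at least $(\xi_2)_+/\Psi$.

The vector $h-b(h)=2h-\mathbb Eg$ is orthogonal to $x$, and for every $\mu$,

$$\langle h-b(h),\psi_\mu\rangle\le2\Psi\|h\|-\frac{\kappa}{\sqrt{2\pi}\,\Psi}.$$

The right side is nonpositive when $\|h\|\le r_0:=\kappa/(\sqrt{8\pi}\,\Psi^2)$. In that case $\Pi(h-b(h))=\{0\}$, and Theorem 5(i) applies. $\square$

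### D.2 Proof of Proposition 8

For covariance $\Sigma$, we have

$$\ell_q=\tfrac12x^\top(I-\Sigma^{-1})x-\tfrac12\log\det\Sigma .$$

These functions lie in a finite-dimensional space of polynomials, which gives Assumption 1.1. On the given compact set, $\|\ell_q\|\asymp\|\Sigma-I\|_F$, and $\ell_q$ equals the score of $\Sigma-I$ up to $O(\|\Sigma-I\|_F^2)$. Assumption 1.2 follows from (8) applied to the functions $x_ix_j$, and from the formula for the Gaussian KL divergence.

The cone $C$ consists of the symmetric matrices whose smallest eigenvalue has multiplicity at least $D-r$, so it is closed. Near $I$, the model's covariances are exactly $I+C$. This gives Assumption 1.3. An orthogonal projector of rank $r+1<D$ lies in the convex hull of $C$ but not in $C$, so $C$ is not convex. Condition (1) holds because the span is finite-dimensional.

Here $Z$ is a Gaussian orthogonal ensemble matrix. Write $Z^\circ$ for its traceless part. Since $C$ is invariant under adding multiples of $I$, we have $\Pi(Z)=(Z-Z^\circ)+\Pi(Z^\circ)$, where $\Pi(Z^\circ)$ is traceless and the two terms are independent.

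The law of $Z$ and the cone are invariant under orthogonal conjugation, so $\mathbb E\,\Pi(Z)=0$. The map $h\mapsto\mathbb E[Z(h)\Pi(Z)]$ preserves the traceless matrices and commutes with conjugation. This representation is absolutely irreducible, so by Schur's lemma the map acts on it as a scalar $\gamma$. Taking the trace of the map and using (F1),

$$\gamma=\frac{\mathbb E\|\Pi(Z^\circ)\|^2}{\mathbb E\|Z^\circ\|^2}\in(0,1).$$

Expanding the density in (F4) gives $\mathbb E\,\Pi(sh+Z)=\gamma sh+O(s^2)$. Therefore

$$sh-b(sh)=(2-\gamma)sh+O(s^2).$$

Since $(2-\gamma)sh\in C$, every nearest point of $C$ has the same expansion.

It remains to bound $\gamma$. A traceless $c\in C$ has the form $B-(\operatorname{tr}B/D)I$, with $\operatorname{rank}B\le r$. Hence

$$\|c\|_F^2\ge(1-r/D)\|B\|_F^2,\qquad \operatorname{tr}(Z^\circ c)\le\sqrt r\,\|Z^\circ\|_{\rm op}\|B\|_F .$$

By (F1), $\|\Pi(Z^\circ)\|_F^2\le r\|Z^\circ\|_{\rm op}^2/(1-r/D)$. Since $\mathbb E\|Z^\circ\|_{\rm op}^2=O(D)$ and $\mathbb E\|Z^\circ\|_F^2\asymp D^2$, we obtain $\gamma=O(r/(D-r))$. $\square$
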